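# Two-temperature gradient noise condenses learning onto infinitely flat solutions above a critical anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Tang and Tu argued, in a two-dimensional model, that gradient noise with $\kappa$ times more variance in sharp directions than in flat ones weights a solution of flatness $F$ by $F^\kappa$. In overparameterized models $F$ can be infinite, and the adiabatic argument fails at such singular solutions. We study gradient descent with this two-temperature Gaussian noise in the limit of small learning rate, for analytic square losses with $n$ samples on a compact parameter space of dimension $N>n$. We prove that if $\kappa\ge N-n$, then in every connected valley of zero-loss solutions that contains a singular solution, all the weight condenses on the singular solutions. This bound is optimal for every $N$ and $n$. When the singular solutions are nondegenerate cone points of rank $r$ and order $\ell$, we locate the transition exactly: they carry all the weight if $n\ge r+(N-r)/[1+(\ell-1)\kappa]$, and none otherwise. For noiseless teacher labels and almost all inputs, we also prove that every singular solution computes the teacher exactly in three settings: models linear in the input, pooled convolutional networks of any depth on large enough images, and any analytic architecture after an arbitrarily small perturbation. Condensation then gives zero test error.

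---

A network with more parameters than training samples fits its data in a continuum of ways, and the learning algorithm chooses among them. Yang, Tang and Tu [1] proposed a mechanism for this choice. In their first model, a sharp direction and a flat direction receive noise of variance $\Delta$ and $\Delta/\kappa$. Eliminating the sharp direction adds $\Delta(1-\kappa)\ln F$ to the loss, so a solution of flatness $F$ has marginal weight $F^\kappa$.

The motion of stochastic gradient descent (SGD) along a smooth manifold of minima is now rigorously understood [2–5]. That theory needs a Hessian of constant rank, so it stops where $F=\infty$. For isotropic noise, such singularities are the subject of singular learning theory [6]. Larsson [7] recently found a candidate limiting dynamics through them, leaving open both convergence and non-reversible noise. Other collapse transitions rely on noise that vanishes on the attracting set [8,9]. Here the noise vanishes nowhere.

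The step from flatness to generalization is also incomplete. Minimizers of the Hessian trace can fail to generalize [10], although positive results hold in particular models [4,11,12]. Random interpolators are exact once $n$ exceeds the codimension of the set of teacher parameters [13], which can be as large as $N$. A much smaller number, the rank of the teacher, suffices for a model linearized at the teacher [14]. That work leaves open whether training can approach it.

We answer two questions within the two-temperature model: (1) how much anisotropy drives learning all the way to infinitely flat solutions; (2) what these solutions compute. All proofs are in the Supplementary Materials (SM).

*The two-temperature model.* Let $\Theta$ be a compact connected real-analytic Riemannian manifold of dimension $N$, without boundary. Examples are products of spheres (normalized weights) and tori (bounded weights $\sin\theta_j$). Let $e:\Theta\to\mathbb R^n$, with $1\le n<N$, be an analytic vector of residuals. Put $L=\frac12|e|^2$ and $J=de$.

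A *solution* is a zero of $L$, and a *valley* $\Gamma$ is a connected component of the set of solutions. At a solution the Hessian is $H=J^{\mathsf T}J$, and the flatness of [1] becomes
$$F=\det(JJ^{\mathsf T})^{-1/2}.$$
A solution is *singular* if $F=\infty$, that is, if $\operatorname{rank}H<n$. We write $\Sigma$ for the singular solutions in $\Gamma$, and $\Gamma^\circ=\Gamma\setminus\Sigma$. The latter is a manifold of dimension $N-n$.

Let $P(\theta)$ be the orthogonal projector onto the sharp directions, the span of $\nabla e_1,\dots,\nabla e_n$. For $\kappa>0$ and learning rate $\eta$, the update is
$$\theta_{t+1}=\exp_{\theta_t}\!\big[-\eta\nabla L(\theta_t)+\eta\sqrt{2D(\theta_t)}\,\xi_t\big],\qquad D=P+\kappa^{-1}(I-P),\tag{1}$$
where the $\xi_t$ are independent standard Gaussian vectors. On a flat torus, $\exp_\theta[v]=\theta+v$. Any other fixed noise amplitude can be absorbed into $L$ and $\eta$.

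Fix a valley $\Gamma$. Our results hold for both of the following distributions $\mu_\eta$.

- **Steady state.** This is the invariant law of Eq. (1), conditioned on the component of $\{L<c\}$ that contains $\Gamma$, for a small fixed $c>0$.
- **Time average.** This is $K^{-1}\sum_{t<K}\operatorname{Law}(\theta_t)$, for any fixed $\theta_0$ from which gradient flow converges to $\Gamma$. We require $\eta^2K\to\infty$, with $K$ at most polynomial in $1/\eta$.

A *limit distribution* $\mu$ is a weak limit point of $\mu_\eta$ as $\eta\to0$. It is a probability measure on $\Gamma$.

*Strong anisotropy condenses the steady state.* The first result makes no assumption on the structure of the singularities.

**Theorem 1.** *If $\Sigma\ne\emptyset$ and $\kappa\ge N-n$, then every limit distribution has $\mu(\Sigma)=1$. For every $N>n\ge1$ there is an example with $\Sigma\neq\emptyset$ in which $\mu(\Sigma)=0$ for all $\kappa<N-n$.*

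The condition says that all flat directions together receive no more noise variance than one sharp direction.

A divergence of $\int F^\kappa$ does not by itself prove condensation. The dynamics is out of equilibrium, so probability could be absorbed at one part of $\Sigma$ and emitted at another. We show that on $\Gamma^\circ$ the density of $\mu$ is $hF^\kappa$, where $h$ solves an elliptic equation. Finite total mass then forces $h\to0$ at $\Sigma$, whatever happens there, and the maximum principle gives $h=0$ (Sec. IIA in SM).

*The exact transition line.* Call a singular solution a *cone point of rank $r$ and order $\ell\ge2$* if there are analytic coordinates $(u,v)\in\mathbb R^r\times\mathbb R^{N-r}$ centered at it in which, after a rotation of $\mathbb R^n$,
$$e=(u,B(u,v)),\qquad dB(0)=0,\qquad B(0,v)=Q(v)+O(|v|^{\ell+1}).\tag{2}$$
Here $Q$ is a homogeneous polynomial map of degree $\ell$. We require that the cone $\mathcal C=\{v\ne0:Q(v)=0\}$ be nonempty and that $dQ$ be surjective on it. Define
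$$\delta=N-n-\kappa(\ell-1)(n-r).\tag{3}$$

**Theorem 2.** *Suppose $\Sigma$ is nonempty and consists of cone points of rank $r$ and order $\ell$. Let $\mu$ be any limit distribution.*

*(a) If $\delta\le0$, then $\mu(\Sigma)=1$.*

*(b) If $\delta>0$, then $\mu(\Sigma)=0$.*

*(c) If $\delta>0$ and each cone $\mathcal C$ is connected, then $\mu$ is $F^\kappa\,d\mathrm{vol}$ on $\Gamma^\circ$, normalized.*

Part (c) confirms the weight predicted in [1] all the way up to the critical anisotropy $\kappa_c=(N-n)/[(\ell-1)(n-r)]$. At $\kappa_c$ the condensed fraction jumps from zero to one.

*Singular solutions reproduce the teacher.* Now let $e_i=f(\theta,x_i)-f(\theta^*,x_i)$, where $f$ is analytic on $\Theta\times\mathbb R^d$ and $\theta^*$ is a fixed teacher. As in [14], the *rank* of $\theta$ is the dimension of the span of the functions $\partial_{\theta_a}f(\theta,\cdot)$. If $n$ exceeds the rank of $\theta^*$, then $\theta^*$ is a singular solution. We prove a converse in three settings.

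**(A) Models linear in the input.** Here $f=\beta(\theta)\cdot x$ with $\beta$ analytic. This includes deep linear networks and matrix and tensor sensing.

**(B) Pooled convolutional networks.** The input is an image on a finite periodic grid, and
$$f(\theta,x)=\sum_{j=1}^m\alpha_j^2\,G(\omega_j,x),\qquad G(\omega,x)=\sum_{l}g(\omega,x|_{l+R}),\qquad|\alpha|=1.\tag{4}$$
The index $l$ runs over pixels and $R$ is the receptive field. The function $g$ is analytic, so each block $G$ can be a tanh or GELU network of any depth. Its parameter $\omega$ ranges over a compact connected analytic manifold of dimension $p$. We assume that the grid contains $p+1$ disjoint translates of the window $R-R$. The number of blocks $m$ is arbitrary, and for $m=1$ the gate $\alpha$ is omitted.

**(C) Any architecture, slightly perturbed.** Let $\mathcal G(\theta)$ be the average of $\det(JJ^{\mathsf T})$ over $n$ inputs drawn uniformly from the unit cube. Replace $f$ by $f+\mathcal G(\theta)\zeta(x)$, where $\zeta$ is a polynomial of degree less than $n$. The added term uses no labels, can be arbitrarily small, and vanishes with its gradient at every parameter of rank less than $n$. We assume that $\theta^*$ is such a parameter.

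**Theorem 3.** *For Lebesgue-almost all $(x_1,\dots,x_n)$, and in setting (C) for almost every $\zeta$, each singular solution in settings (A)–(C) computes the same function as the teacher. In setting (B), if the teacher has $k$ nonzero gates, $n\ge k(p+1)$ and $m\ge n+k+1$, then every valley contains a singular solution.*

The underlying fact holds for every analytic architecture. At a singular solution the gradients of some samples are linearly dependent. For almost all data, the student must then match the teacher's *input gradient* at those samples, although it was trained only on values (Sec. IIIA in SM).

*Anisotropy can replace data.* Define the test error $\mathcal E_\eta=\int\sup_{|x|\le1}|f(\theta,x)-f(\theta^*,x)|\,d\mu_\eta$. Theorems 1 and 3 immediately give the following.

**Corollary 1.** *For the generic data of Theorem 3, if $\kappa\ge N-n$, then $\mathcal E_\eta\to0$ in every valley that contains a singular solution. This includes the teacher's valley as soon as $n$ exceeds the teacher's rank. In setting (B) with $n\ge k(p+1)$ and $m\ge n+k+1$, it includes every valley.*

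For sparse regression we obtain the whole trade-off.

**Corollary 2.** *On the flat torus let $f=\sum_{j=1}^Nx_j\sin^\ell\theta_j$, a diagonal network of depth $\ell\ge2$ with tied weights. Let the teacher have $r$ nonzero coefficients, each of modulus less than $1$, and let $r<n<N$. If $\ell$ is even, assume that some other function in the model fits the data. Then, for almost all inputs and in every valley, $\mathcal E_\eta\to0$ if*
$$n\ \ge\ r+\frac{N-r}{1+(\ell-1)\kappa},\tag{5}$$
*and $\liminf_{\eta\to0}\mathcal E_\eta>0$ otherwise.*

At $\kappa=1$ the right side of Eq. (5) is $r+(N-r)/\ell$, twice the learning coefficient of [6]. Isotropic noise therefore needs a number of samples proportional to the size of the student. As $\kappa$ grows, the requirement falls to $r+1$.

*Discussions.* In the two-temperature model, the logarithmic term $\Delta(1-\kappa)\ln F$ produces a phase transition. Above a finite anisotropy it overcomes the entropy of the valley, and in the settings of Theorem 3 the selected solutions generalize exactly.

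The results have several limits. The noise in Eq. (1) keeps its strength along a sharp direction however small the curvature becomes. It can be generated by projecting a Gaussian vector onto the sample gradients, but minibatch noise, label noise and the random-shift noise of [1] lack this property and are not covered. We take $\eta\to0$ at fixed $N$ and claim no running time polynomial in $N$. The labels are noiseless. Finally, we do not know whether the perturbation in (C) can be dropped for deep fully connected networks.

---

# SUPPLEMENTARY MATERIALS

Throughout, $c$ and $C$ are positive constants independent of $\eta$. We write $O(\eta^\infty)$ for a quantity smaller than every power of $\eta$.

## I. Supplementary materials of the model

### A. Standard results used

**(T1)** An analytic function on a compact analytic manifold has finitely many critical values, and its zero set has finitely many components. An analytic set is a countable union of analytic submanifolds [15].

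**(T2)** A nonnegative solution of a uniformly elliptic equation $\operatorname{div}(A\nabla h)=0$ in a ball satisfies $\sup h\le C\inf h$ on the concentric ball of half the radius. The constant depends only on the dimension and the ellipticity bounds [16].

**(T3)** Suppose a sufficiently smooth vector field has an equilibrium at which every eigenvalue is zero or has negative real part. For any prescribed $k$, there are local $C^k$ coordinates in which the flow is $\dot z=-X(z)$, $\dot y=A(z,y)y$, with $A(0,0)$ stable [17, Ch. 5]. The center manifold $\{y=0\}$ contains all nearby equilibria. A graph tangent to it that satisfies the invariance equation up to $O(|z|^q)$ differs from it by $O(|z|^q)$ [18].

In particular, near a normally attracting manifold of equilibria, the map $\Phi$ that sends a point to the limit of its orbit is $C^k$.

### B. Derivation of the balance condition

Write $\mathcal L\psi=-\eta^{-1}\nabla L\cdot\nabla\psi+\operatorname{tr}(D\nabla^2\psi)$.

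**Lemma 1.** *(i) Every neighborhood $O$ of $\Gamma$ has $\mu_\eta(O^c)=o(\eta)$.*

*(ii) If $\psi_\eta$ is bounded in $C^2(\Theta)$ and $\|\nabla^3\psi_\eta\|_\infty=o(1/\eta)$, then $\int\mathcal L\psi_\eta\,d\mu_\eta\to0$.*

*Proof.* Let $\mathsf P$ be the transition kernel. It dominates a positive multiple of the volume measure. By Doeblin's theorem it has a unique invariant law $\pi$, which charges every open set.

Embed $\Theta$ in Euclidean space. One step equals $-\eta\nabla L$, plus a conditionally Gaussian martingale increment of size $\eta$, plus $O(\eta^2(1+|\xi_t|^2))$. Fix $T$ and a tolerance. Gaussian concentration and Gronwall's inequality show that for $T/\eta$ steps the chain follows gradient flow within that tolerance, with probability $1-O(\eta^\infty)$, uniformly in the starting point.

Let $O_c$ be the component of $\{L<c\}$ containing $\Gamma$. By (T1), for small $c$ its closure contains no critical point outside $\Gamma$. Fix $c'<c$ so small that $O'=O_c\cap\{L<c'\}$ lies in $O$. Gradient flow carries $O_c$ into $O_c\cap\{L<c'/4\}$ in some finite time $T$.

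For the steady state, $\mu_\eta\mathsf P^t\le\pi/\pi(O_c)$, so $\mu_\eta\mathsf P^t\le\mu_\eta$ on $O_c$. Taking $t=\lceil T/\eta\rceil$ gives $\mu_\eta(O')=1-O(\eta^\infty)$. Taking $t=1$ then gives $\|\mu_\eta\mathsf P-\mu_\eta\|_{TV}\le2\mu_\eta\mathsf P(O_c^c)=O(\eta^\infty)$.

For the time average, apply the tracking estimate to successive blocks of steps. With probability $1-O(\eta^\infty)$, the chain lies in $O'$ from step $C/\eta$ to step $K$. Thus $\mu_\eta(O^c)\le C/(\eta K)+O(\eta^\infty)=o(\eta)$. Also $\|\mu_\eta\mathsf P-\mu_\eta\|_{TV}\le2/K$.

In both cases (i) holds and the total variation is $o(\eta^2)$. Taylor's formula gives
$$\eta^{-2}(\mathsf P\psi-\psi)=\mathcal L\psi+\tfrac12\nabla^2\psi[\nabla L,\nabla L]+O(\eta\|\nabla^3\psi\|_\infty).$$
Integrate against $\mu_\eta$. The left side tends to zero, and so does the middle term on the right, by (i). ∎

Taking $\psi=L$ gives
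$$\int|\nabla L|^2d\mu_\eta\le C\eta.\tag{S1}$$

### C. Derivation of the equation on the regular part of the valley

On $\Gamma^\circ$ define $\mathcal A\varphi=F^{-\kappa}\operatorname{div}(F^\kappa\nabla\varphi)$, using the intrinsic gradient and divergence. The next computation follows the method of [2,4].

**Lemma 2.** *Let $\varphi:\Gamma\to\mathbb R$ be smooth on $\Gamma^\circ$ and locally constant near $\Sigma$. Then $\int_{\Gamma^\circ}\mathcal A\varphi\,d\mu=0$. Consequently $\mu|_{\Gamma^\circ}=hF^\kappa d\mathrm{vol}$, where $h\ge0$ is smooth and $\mathcal Ah=0$.*

*Proof.* The manifold $\Gamma^\circ$ is normally attracting for gradient flow. Set $\psi=\varphi\circ\Phi$ near the compact support of $\nabla\varphi$, and let $\psi$ be locally constant and equal to $\varphi$ near the rest of $\Gamma$. Extend it to a $C^3$ function on $\Theta$. Then $\nabla L\cdot\nabla\psi=0$ near $\Gamma$. Moreover $\operatorname{tr}(D\nabla^2\psi)$ is continuous near $\Gamma$, because it vanishes near $\Sigma$. Lemma 1 gives $\int\operatorname{tr}(D\nabla^2\psi)\,d\mu=0$.

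Differentiating $\nabla L\cdot\nabla\psi=0$ once and twice at a point of $\Gamma^\circ$ gives
$$H\nabla\psi=0,\qquad H\nabla^2\psi+\nabla^2\psi\,H=-\nabla_{\nabla\psi}H.$$
By the first identity, $\nabla\psi=\nabla\varphi$ is tangent to $\Gamma^\circ$, so $\operatorname{tr}((I-P)\nabla^2\psi)=\Delta_\Gamma\varphi$. Multiplying the second by the pseudoinverse $H^+$ and taking the trace gives $\operatorname{tr}(P\nabla^2\psi)=\nabla\ln F\cdot\nabla\varphi$. Hence we have the local identity
$$\kappa\operatorname{tr}\big(D\nabla^2(\varphi\circ\Phi)\big)=\mathcal A\varphi\quad\text{on }\Gamma^\circ.\tag{S2}$$
This proves the first claim. The second follows from elliptic regularity, since $\mathcal A$ is symmetric with respect to $F^\kappa d\mathrm{vol}$. ∎

## II. Supplementary materials of the phase transition

### A. Derivation of the universal bound (Theorem 1)

It suffices to show that $h(\theta)\to0$ as $\theta\to\Sigma$. Indeed, $h$ extended by zero is then continuous on the compact connected set $\Gamma$. If its maximum were positive, the set of maximizers would be closed, and also open by the strong maximum principle. It would then be all of $\Gamma$, contradicting $\Sigma\ne\emptyset$. So $h=0$ and $\mu(\Sigma)=1$.

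Let $s(\theta)$ be the smallest of the $n$ singular values of $J(\theta)$. Fix $\theta\in\Gamma^\circ$ with $s=s(\theta)$ small, and consider
$$y\mapsto s^{-1}\big(J(\theta)J(\theta)^{\mathsf T}\big)^{-1/2}\,e(\exp_\theta[sy]),\qquad|y|\le1.$$
Its derivative at $0$ has orthonormal rows, and its second derivative is bounded independently of $\theta$. By the implicit function theorem, $\Gamma$ contains a graph of slope at most $1$ over the tangent ball of radius $cs$ at $\theta$, with $c$ independent of $\theta$.

Singular values are Lipschitz functions. After decreasing $c$, each changes by at most $s/2$ on this graph, so $F\asymp F(\theta)$ there. In graph coordinates, $\operatorname{div}(F^\kappa\nabla h)=0$ is therefore uniformly elliptic after division by $F(\theta)^\kappa$. By (T2), $h\ge c\,h(\theta)$ over the ball of half the radius. The other singular values are bounded above, so $F(\theta)\ge c/s$. It follows that
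$$\mu\{\theta':0<s(\theta')\le2s\}\ \ge\ c\,h(\theta)F(\theta)^\kappa s^{N-n}\ \ge\ c\,h(\theta)\,s^{N-n-\kappa}.\tag{S3}$$
As $s\to0$ the sets on the left decrease to the empty set, so their measure tends to zero. For $\kappa\ge N-n$ this forces $h(\theta)\to0$. The example showing optimality is in Sec. IIIC. ∎

### B. The condensed phase at a cone point (Theorem 2a)

Replace $v$ by a linear combination of $v$ and $u$ so that, at the origin, the $\nabla v_a$ are orthonormal and orthogonal to the $\nabla u_b$. This preserves Eq. (2). Locally $\Gamma=\{u=0,\ B(0,v)=0\}$.

The map $t^{-\ell}B(0,ty)$ is analytic in $(t,y)$ and equals $Q(y)$ at $t=0$. On the annulus $\frac12\le|y|\le2$, its zero sets are the rescaled valleys. They form a smooth family of manifolds, equal to $\mathcal C$ at $t=0$. In particular, cone points are isolated in $\Sigma$, so $\Sigma$ is finite.

The quantity $F^{-2}$ is the Gram determinant of the rows of $du$ and $\partial_vB\,dv$. Hence $t^{(\ell-1)(n-r)}F(0,ty)$ is smooth and positive on this family. At $t=0$ it is a constant multiple of the flatness of the loss $\frac12|Q|^2$.

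Thus at distance $\rho=|v|$ the valley contains a graph of bounded slope and radius $c\rho$, on which $F\asymp\rho^{-(\ell-1)(n-r)}$. The argument for Eq. (S3) now gives
$$\mu\{0<|v|\le2\rho\}\ge c\,h(\theta)\rho^\delta.$$
If $\delta\le0$, then $h\to0$ at $\Sigma$, and we conclude as in Sec. IIA. ∎

### C. The uncondensed phase (Theorem 2b)

Assume $\delta>0$, and put $b=2\delta/\kappa$ and $a=\eta^{1/(2\ell)}$. We construct a function with positive drift throughout a neighborhood of the cone point. This includes the region of size $a$ where adiabatic elimination fails.

**Step 1: removing the $r$ stiff directions.** Apply (T3) to gradient flow at the origin, with $k$ large. On $u=0$ we have $\dot u=O(|v|^{\ell+1})$, so the center manifold is a graph $u=u_c(v)=O(|v|^{\ell+1})$. Use $v$ as its coordinate, and let $z(\theta)$ be the projection given by (T3). Then $dz=dv$ at the origin and $|z-v|\le C|u-u_c(v)|$.

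Gradient flow projects exactly to $\dot z=-X(z)$. Here $X$ is the gradient, in a metric $I+O(|z|)$, of
$$U(z)=L(u_c(z),z)=\tfrac12|Q(z)|^2+O(|z|^{2\ell+1}).$$
Write $\rho=|z|$ and work in $\rho\le\rho_0$, with $\rho_0$ small. For a function $\psi$ of $z$,
$$\mathcal L\psi=-\eta^{-1}X\cdot\nabla\psi+\operatorname{tr}(\tilde D\nabla^2\psi)+O(|\nabla\psi|),\qquad\tilde D=dz\,D\,dz^{\mathsf T}.\tag{S4}$$
The matrix $\tilde D$ is bounded and uniformly positive definite.

**Step 2: the reduced flow.** The functions $t^{-2\ell}U(ty)$ and $t^{1-2\ell}X(ty)$ are jointly as smooth as needed through $t=0$. The first vanishes on the rescaled valleys of Sec. IIB, with nondegenerate normal Hessian. Away from $\mathcal C$, Euler's identity shows that $\nabla|Q|^2\ne0$. By compactness of the unit sphere,
$$X\cdot\nabla U\asymp|\nabla U|^2\asymp\rho^{2\ell-2}U.\tag{S5}$$

Let $w=U/\rho^{2\ell}$, a bounded function that measures the squared angle to the valley. Both $z\cdot X$ and $z\cdot\nabla U$ equal $2\ell U+O(\rho^{2\ell+1})$. With the Cauchy–Schwarz inequality and Eq. (S5), this gives
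$$2\ell\,U\,(z\cdot X)/\rho^2\le(1+O(\rho))\,X\cdot\nabla U.$$
Therefore
$$X\cdot\nabla(\rho^2w^2)=U\rho^{2-4\ell}\Big[2X\cdot\nabla U-(4\ell-2)\frac{U\,z\cdot X}{\rho^2}\Big]\ge c\rho^{2\ell}w^2.\tag{S6}$$
Eq. (S5) also gives $\rho^2|\nabla w|^2\le Cw$. Hence the gradient and Hessian of $\rho^2w^2$ are bounded by $Cw$.

Apply (T3) to the rescaled flow, with $t$ as a frozen variable. For small $w_0$, the limit map $\Phi$ of the reduced flow is defined on $\{w<3w_0\}$. There $\Psi=|\Phi|^2$ satisfies
$$X\cdot\nabla\Psi=0,\qquad\tfrac12\rho^2\le\Psi\le2\rho^2,\qquad|\nabla^j\Psi|\le C\rho^{2-j}\quad(j\le3).$$
As $t\to0$, $t^{-2}\Psi(ty)$ converges in $C^2$ to the corresponding function $\Psi_0$ for the loss $\frac12|Q|^2$. Let $D_Q$ be the noise matrix for that loss. Its flatness is homogeneous of degree $-(\ell-1)(n-r)$, and $\Delta_{\mathcal C}|y|^2=2(N-n)$. So Eq. (S2) gives
$$\operatorname{tr}(D_Q\nabla^2\Psi_0)=b\quad\text{on }\mathcal C.$$

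**Step 3: the reduced noise.** Call $\theta$ *typical* if $|\nabla L|\le a^{\ell-1/2}$. By Eq. (S1), the other points have $\mu_\eta$-mass $O(a)$.

From $\partial_uL=u+\partial_uB^{\mathsf T}B$ we get $|u|\le C|\nabla L|+C|v|^{\ell+1}$. At typical points with $\rho\ge a$, it follows that $|u|+|z-v|\le C\rho^{\ell-1/2}$, and hence
$$\partial_vB=\rho^{\ell-1}\big[dQ(z/\rho)+O(\rho^{1/2})\big].$$
The sharp directions are spanned by $du$ and $\partial_vB\,dv$. So $\tilde D=D_Q(z/\rho)+O(\rho^{1/2})$ at such points when $w\le w_0$. Decreasing $w_0$ and $\rho_0$, we obtain
$$|\mathcal L\Psi-b|\le b/20\quad\text{at typical points with }w\le w_0,\ \rho\ge a.\tag{S7}$$

Below, lower bounds on drifts are stated at typical points. Typicality enters only through Eq. (S7), and $\mathcal L\Psi$ is always bounded. So the same drifts are at least $-C$ at the other points.

**Step 4: positive drift outside the core.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set
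$$\Lambda=\chi(w/w_0)\Psi-A\rho^2w^2,\qquad\tau=\rho^{2\ell}/\eta.$$
Suppose $\tau\ge1$. The first term of $\Lambda$ has drift at least $0.95b-C_1\tau w^2$. This follows from Eq. (S7) when $w\le w_0$, and from the crude bound $-C\tau$ otherwise. By Eq. (S6), the second term has drift at least
$$A(c\tau w^2-Cw)\ge A\big(\tfrac c2\tau w^2-C'/\tau\big).$$
Choose $A>\max(2C_1/c,\,2/w_0^2)$, and then $M\ge1$ large. Then
$$\mathcal L\Lambda\ge0.9b\quad\text{for }\rho\ge Ma,\qquad\Lambda<0\quad\text{for }w\ge w_0.\tag{S8}$$
Call $\mathcal K=\{\rho\le2Ma\}$ the core. Since $\tau$ is bounded on it, $\psi_1=[1-\chi(\rho/Ma)]\Lambda$ satisfies
$$\mathcal L\psi_1\ge0.9b-C\,\mathbf 1_{\mathcal K}.\tag{S9}$$

**Step 5: escape from the core.** Fix $y_0\in\mathcal C$ with $|y_0|$ large, in particular larger than $2M+1$. Put $y=z/a$ and $\mathcal B=\{|y-y_0|\le1\}$. Let
$$\psi_2=a^2\phi,\qquad\phi=\exp(-\lambda|y-y_0|^{2\ell}).$$
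We have $a\eta^{-1}X(ay)=dQ(y)^{\mathsf T}Q(y)+O(a|y|^{2\ell})$, and
$$(y-y_0)\cdot dQ^{\mathsf T}Q=\ell|Q|^2-Q\cdot dQ\,y_0\ge-C|y|^{2\ell-2}.$$
Outside $\mathcal B$ we have $|y|\le C|y-y_0|$. There, Eq. (S4) and ellipticity give
$$\mathcal L\psi_2\ge(c\lambda^2-C\lambda)|y-y_0|^{4\ell-2}\phi-O(a).$$
The error is uniform because $\phi$ times any polynomial is bounded. For a large fixed $\lambda$,
$$\mathcal L\psi_2\ge c\,\mathbf 1_{\mathcal K}-C\,\mathbf 1_{\mathcal B}-O(a).\tag{S10}$$

To compensate on $\mathcal B$, let $q=(\Lambda-8M^2a^2)_+/\Psi$ and $\psi_3=\Psi q^4$, extended by zero. Then $0\le q\le1$, and $q$ vanishes on $\mathcal K$ and on $\{w\ge w_0\}$. On $\mathcal B$ we have $w=O(|y_0|^{-2})+o(1)$. So $q\ge\frac12$ there, if $|y_0|$ was chosen large and $\eta$ is small.

The function $(s,t)\mapsto s_+^4/t^3$ is convex and $C^3$ for $t>0$. The chain rule and Eqs. (S7) and (S8) give
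$$\mathcal L\psi_3\ge4q^3\mathcal L\Lambda-3q^4\mathcal L\Psi\ge0.45\,b\,q^3\ge c\,\mathbf 1_{\mathcal B}.\tag{S11}$$

**Step 6: conclusion.** Put $\psi=\psi_1+K_2\psi_2+K_3\psi_3$, choosing first $K_2$ and then $K_3$ large. By Eqs. (S9)–(S11), for small $\eta$ we have $\mathcal L\psi\ge b/2$ at typical points and $\mathcal L\psi\ge-C$ elsewhere. Also $|\nabla^j\psi|\le C(\rho+a)^{2-j}$ for $j\le3$.

Fix a small $\epsilon$. In a small enough neighborhood of $\Gamma$, all points with $\epsilon/2\le\rho\le4\epsilon$ have $w<w_0$. On that neighborhood define $\chi_\epsilon=\chi(\Psi/2\epsilon^2)$ for such points, $\chi_\epsilon=1$ for smaller $\rho$, and $\chi_\epsilon=0$ elsewhere. This cutoff is constant along gradient flow. For $a\le\epsilon$, therefore,
$$\mathcal L(\chi_\epsilon\psi)\ge\chi_\epsilon\mathcal L\psi-C\,\mathbf 1_{\{\epsilon\le\rho\le3\epsilon\}},$$
with $C$ independent of $\epsilon$.

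Extend $\chi_\epsilon\psi$ to $\Theta$ using a fixed cutoff equal to $1$ near $\Gamma$. Lemma 1(ii) applies because $1/a=o(1/\eta)$, and the region away from $\Gamma$ contributes $o(1)$ by Lemma 1(i). Letting $\eta\to0$ gives
$$\mu(\{0\})\le C\,\mu\{\epsilon\le\rho\le3\epsilon\}.$$
The right side tends to zero with $\epsilon$. ∎

### D. Derivation of the steady state (Theorem 2c)

Since the cones are connected, each point of $\Sigma$ has connected punctured neighborhoods in $\Gamma$. Hence $\Gamma^\circ$ is connected. Suppose $\tilde h=h-\inf h$ is not identically zero. Then $\tilde h>0$ by the strong maximum principle.

The measure $\nu=\tilde hF^\kappa d\mathrm{vol}$ satisfies the identity of Lemma 2, because $F^\kappa d\mathrm{vol}$ does by the divergence theorem. Near a cone point, the smooth rescaling of Sec. IIB gives, on $\Gamma^\circ$,
$$|\nabla\rho|^2=1+O(\rho),\qquad\mathcal A\rho=(\delta-1)/\rho+O(1).$$

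Let $m(\rho)>0$ be the density of $\rho$ under $\nu$. Let $A_1(\rho)$ and $A_2(\rho)$ be the averages of $|\nabla\rho|^2$ and $\mathcal A\rho$ under $\nu$, given $\rho$. Testing with functions of $\rho$ whose derivative has compact support gives $(A_1m)'=A_2m$. Hence $m\asymp\rho^{\delta-1}$.

A shell $\{t\le\rho\le2t\}$ thus has mass of order $t^\delta$ under both $\nu$ and $F^\kappa d\mathrm{vol}$. It is connected and is covered by a bounded number of the graphs of Sec. IIB. So (T2) gives $\tilde h\ge c$ on it, uniformly in $t$. This holds at every cone point, so $\inf\tilde h>0$, a contradiction. Hence $h$ is constant, and part (b) fixes the normalization. ∎

## III. Supplementary materials of generalization

### A. Two consequences of generic data

**Lemma 3.** *Let $e(\theta,\zeta)\in\mathbb R^s$ be smooth, with $\zeta$ in a Euclidean space. For almost every $\zeta$, and all $\theta$ and $c\in\mathbb R^s$, the conditions $e=0$ and $c^{\mathsf T}\partial_\theta e=0$ imply $c^{\mathsf T}\partial_\zeta e=0$.*

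*Proof.* The set $\{c\cdot e=0,\ c^{\mathsf T}\partial_\zeta e\ne0\}$ is a smooth hypersurface in the variables $(\theta,c,\zeta)$. At a point where also $e=0$ and $c^{\mathsf T}\partial_\theta e=0$, its tangent vectors satisfy $c^{\mathsf T}\partial_\zeta e\,d\zeta=0$. Such a point is critical for the projection to $\zeta$. Apply Sard's theorem. ∎

Apply Lemma 3 to every subset $S$ of the samples, with $\zeta=(x_i)_{i\in S}$. For almost all inputs we obtain the following. If $\theta$ fits the samples in $S$, and $\sum_{i\in S}c_i\nabla_\theta f(\theta,x_i)=0$ with all $c_i\ne0$, then
$$\nabla_xf(\theta,x_i)=\nabla_xf(\theta^*,x_i)\qquad(i\in S).\tag{S12}$$

The next lemma is a form of Sontag's identification argument [19].

**Lemma 4.** *Let $V(\vartheta,z)$ be analytic on $\mathcal M\times\mathbb R^d$, where $\mathcal M$ is an analytic manifold of dimension less than $T$. For almost all $(z_1,\dots,z_T)$, every $\vartheta$ with $V(\vartheta,z_l)=0$ for all $l$ has $V(\vartheta,\cdot)\equiv0$.*

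*Proof.* Otherwise $V(\vartheta,\cdot)$ vanishes to finite order at each $z_l$. So there are multi-indices $\nu_l$ with $\partial_z^{\nu_l}V(\vartheta,z_l)=0$ and $\nabla_z\partial_z^{\nu_l}V(\vartheta,z_l)\ne0$. For each of the countably many choices of multi-indices, these conditions define a manifold of dimension $\dim\mathcal M+T(d-1)<Td$. Its projection to $(z_1,\dots,z_T)$ has measure zero. ∎

### B. Identification of the singular solutions (Theorem 3)

Let $\theta$ be a singular solution. Choose $c\ne0$ with $c^{\mathsf T}J=0$. Let $S$ be its support and $s=|S|$.

**Setting (A).** Eq. (S12) reads $\beta(\theta)=\beta(\theta^*)$.

**Setting (B).** Put $\phi(\omega)=\sum_ic_iG(\omega,x_i)$, and call $j$ active if $\alpha_j\ne0$. The relation $c^{\mathsf T}J=0$ is equivalent to $\nabla\phi(\omega_j)=0$ and $\phi(\omega_j)=\lambda$ for all active $j$, with one common multiplier $\lambda$.

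Keep the $\omega_j$ fixed. Consider the polytope of weights $a_j\ge0$ on the active blocks such that
$$\sum_ja_j=1,\qquad\sum_ja_jG(\omega_j,x_i)=f(\theta^*,x_i)\quad(i\in S).$$
It contains $(\alpha_j^2)$. Because $\phi(\omega_j)=\lambda$, these $s+1$ equations have rank at most $s$. So each vertex has at most $s$ nonzero entries.

A vertex defines a network with gates $\sqrt{a_j}$. This network fits $S$ and satisfies the same relation with $c$, so it obeys Eq. (S12).

Subtract the teacher from this network. The gradient of the difference with respect to pixel $l$ is an analytic function $V$ of the window $x|_{l+R-R}$, and $V$ does not depend on $l$. By Eq. (S12), $V$ vanishes on $p+1$ disjoint windows in each of $s$ images. These are $s(p+1)$ disjoint groups of data coordinates, while networks with $s$ blocks have only $s(p+1)-1$ parameters. Lemma 4, applied to each component, gives $V\equiv0$.

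The difference is therefore constant, and it is zero because the network fits $S$. Every vertex thus computes the teacher. So does $\theta$, whose function is a convex combination of those of the vertices.

For the claim about valleys, we use a path of the kind familiar from work on spurious valleys [20]. Start at any solution and make three moves, each at zero loss.

1. Move $(\alpha_j^2)$ along a segment to a vertex of the polytope defined by all $n$ samples. At most $n+1$ gates remain nonzero.
2. Move the parameters of $k$ idle blocks to those of the teacher's blocks.
3. Transfer the weights $\alpha_j^2$ linearly to the teacher's weights on these blocks.

The endpoint has $k$ nonzero gates, so $\operatorname{rank}J\le k(p+1)-1<n$.

**Setting (C).** Almost surely the inputs are distinct, so the values $\zeta(x_i)$ can be prescribed freely. Lemma 3, applied to the coefficients of $\zeta$, gives $\mathcal G(\theta)c=0$. Hence $\mathcal G(\theta)=0$, and the perturbed and unperturbed functions agree at $\theta$.

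By analyticity, $\{\mathcal G=0\}$ is the set of parameters of rank less than $n$. By (T1) and induction on dimension, it is a countable union of analytic manifolds on each of which $\theta\mapsto f(\theta,\cdot)$ has constant rank, less than $n$. By the constant rank theorem, its functions lie in countably many analytic families with fewer than $n$ parameters. Lemma 4, with $V=f-f(\theta^*,\cdot)$ and $T=n$, shows that the teacher is the only such function that fits the data. ∎

### C. Sparse regression and optimality (Corollary 2)

For almost all inputs, every $n\times n$ minor of the data matrix is nonzero. The teacher parameters have $\operatorname{rank}J=r<n$. By Theorem 3(A), they are exactly the singular solutions.

The coefficient vectors $(\sin^\ell\theta_j)_j$ of solutions form a convex set. A segment from any of them to the teacher's vector lifts to a path in the torus. So every valley contains a teacher parameter.

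At a teacher parameter, let $v$ be the displacements of the $N-r$ coordinates outside the teacher's support. Rotate $\mathbb R^n$ so that its first $r$ axes span the data columns in the support, and let $u$ be the first $r$ residuals. Then Eq. (2) holds with
$$Q(v)=\bar X\,(\pm v_j^\ell)_j,$$
where $\bar X$ is an $(n-r)\times(N-r)$ matrix whose maximal minors are all nonzero.

A nonzero root of $Q$ has more than $n-r$ nonzero entries, so $dQ$ is surjective there. For odd $\ell$ such a root exists because $N>n$. For even $\ell$, any other fitting coefficient vector restricts, outside the teacher's support, to a nonzero nonnegative vector in $\ker\bar X$. This again gives a root.

Theorem 2 therefore applies, and $\delta\le0$ is equivalent to Eq. (5). If $\delta\le0$, every limit distribution is supported on the teacher parameters, so $\mathcal E_\eta\to0$. If $\delta>0$, every limit distribution gives them zero mass and has positive test error. By compactness, $\liminf\mathcal E_\eta>0$.

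Finally, take $\ell=2$ and $r=n-1$, with generic data for which the single row $\bar X$ has entries of both signs. Then $\delta=N-n-\kappa$, which proves the optimality statement in Theorem 1. ∎
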